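# Programmed Interactions of Growing Degree: The Exact Capacity of the Outer-Product Algorithm

Claude

*Autonomous unpublished manuscript*

Venkatesh and Baldi showed that the outer-product algorithm of fixed degree $d$ stores at least of the order of $n^d/\log n$ random memories in a network of $n$ neurons. Later work improved their constants, still at fixed degree. In this paper the degree may grow with $n$, and matching lower and upper capacities are proved. The weak capacity is determined to within a factor $1+o(1)$ for all $d=O(n)$, and the capacity for all $d=o(n)$. When $d\sim\kappa n$, storage is exponential in $n$ and depends on the parity of $d$. For all but countably many $\kappa$, either the capacity is found exactly, or a limit law is proved which shows that no capacity function exists.

## 1. INTRODUCTION

### 1.1. *Overview*

A network of polynomial threshold units can be programmed as an associative memory by taking its weights to be sums of outer products of the memories. The main theorem of Venkatesh and Baldi (1991) bounds from below the number of random memories that this algorithm makes stable. For fixed degree $d$, with $\lambda_d=(2d)!/(d!\,2^d)$, their bounds are

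$$\frac{n^d}{2(2d+1)\lambda_d\log n}\qquad\text{and}\qquad\frac{n^d}{2(d+1)\lambda_d\log n},\tag{1}$$

according as all or most of the memories must be stable. They left tight upper bounds open.

We study the same algorithm with degree $d=d(n)$, over the whole passage from polynomial to exponential storage. Let $S_r$ be a sum of $r$ independent symmetric signs, and put

$$v=n^{-2d}\,\mathbf E S_n^{2d}=2^{-n}\sum_{h=0}^n\binom nh\Big(1-\frac{2h}n\Big)^{2d},\qquad \tilde v=n^{-2d}\,\mathbf E S_{n-2}^{2d}.\tag{2}$$

The results can be summarized in three statements.

*For $d=O(n)$ the weak capacity is $1/(2\tilde v\log n)$.*

*For $d=o(n)$ the capacity is $1/(2v\log(n/v))$.*

*For $d\sim\kappa n$ a sharp capacity persists while $\kappa$ is small. For large $\kappa$ it gives way to a coarse threshold, caused by small clusters of nearly equal or opposite memories.*

For example, take $d=n$. The threshold for storing all the memories is then of the order of $2^{n/2}$ when $n$ is even, and of $2^{8n/9}n^{-1/9}$ when $n$ is odd.

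*Notation.* We write $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural and limits are taken as $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. All assertions concern limits along arbitrary sequences $m=m(n)$, so we may pass to subsequences when separating cases.

*Organization.* The rest of this section gives the definitions. Section 2 describes the algorithm and earlier work, and Section 3 states the main theorem. The theorem is proved in Section 4 for the weak capacity, in Section 5 for sublinear degrees, and in Section 6 for linear degrees. Section 7 treats attraction. Technical lemmas are collected in the Appendix.

### 1.2. *Higher-Order Neural Networks*

The definitions here and in Section 1.3 are those of Venkatesh and Baldi.

DEFINITION 1.1. A *network of degree $d$* consists of real weights $w_{ij_1\cdots j_d}$, with all indices in $[n]$, and a *margin* $\mathcal B\ge0$. In state $\mathbf u\in\mathbb B^n$ the field at neuron $i$ is

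$$\phi_i(\mathbf u)=\sum_{j_1,\dots,j_d}w_{ij_1\cdots j_d}\,u_{j_1}\cdots u_{j_d}.$$

On being updated, neuron $i$ keeps its state if $u_i\phi_i(\mathbf u)>\mathcal B$ and reverses it otherwise. A state is *stable* if no neuron would reverse.

### 1.3. *Memory Storage Capacity*

The memories $\mathbf u^1,\dots,\mathbf u^m$ are independent and uniform on $\mathbb B^n$.

DEFINITION 1.2. A sequence $C_n$ is a *capacity* if, for every $\delta>0$, the probability that all the memories are stable

(a) tends to one whenever $m\le(1-\delta)C_n$, and

(b) tends to zero whenever $m\ge(1+\delta)C_n$.

A sequence satisfying (a) is a *lower capacity*, and one satisfying (b) is an *upper capacity*. *Weak* capacities are defined in the same way, using the expected fraction of stable memories. This fraction equals $\mathbf P\{\mathbf u^1\text{ is stable}\}$.

## 2. THE OUTER-PRODUCT ALGORITHM

### 2.1. *Outer Products of Fixed Degree*

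The algorithm sets $w_{ij_1\cdots j_d}=\sum_\nu u_i^\nu u_{j_1}^\nu\cdots u_{j_d}^\nu$, so that

$$\phi_i(\mathbf u)=\sum_{\nu=1}^m u_i^\nu\langle\mathbf u^\nu,\mathbf u\rangle^d.\tag{3}$$

For $d=1$, McEliece *et al.* (1987) found the capacity $n/(4\log n)$ and the weak capacity $n/(2\log n)$; see also Bovier (1999). For fixed $d$, Newman (1988) showed that of the order of $n^d$ memories can be stored if errors in recall are tolerated.

The constants in (1) have since been raised, giving the lower bounds

$$\frac{n^d}{2(d+1)\lambda_d\log n}\qquad\text{and}\qquad\frac{n^d}{2\lambda_d\log n}.\tag{4}$$

These appear in Burshtein's (1998) analysis of long-term attraction. The second was also predicted by Krotov and Hopfield (2016) and proved, with zero margin, by Demircigil *et al.* (2017). Chaudhry *et al.* (2023) prove both for a variant that stores sequences, and expect them to be tight. Bao *et al.* (2022) give lower and upper bounds for one-step retrieval. The lower bounds (4) at fixed degree are therefore not claimed as new here.

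### 2.2. *Outer Products of Growing Degree*

Demircigil *et al.* (2017) ask what happens as the degree tends to infinity. They replace the polynomial by an exponential and obtain an exponential lower capacity for that model. Lucibello and Mézard (2024) study exponential interactions for continuous patterns, and distinguish retrieval of a typical pattern from retrieval of all patterns. Löwe and Vermet (2026) obtain very large capacities for higher-order models with sparse patterns. For polynomial sequence memories, Mishima *et al.* (2026) formally let the degree grow as a power of $n$, and point out that a uniform analysis of the joint limit is needed.

Such an analysis does more than justify substitution in (4). The quantity $n^d/\lambda_d$ peaks near $d=n/2$ and then collapses, whereas the weak capacity found below increases with $d$.

## 3. FIXED POINTS AND STATIC CAPACITY

### 3.1. *The Main Result*

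For $\mathbf u,\mathbf z\in\mathbb B^n$ put

$$y_{i,\mathbf u}(\mathbf z)=u_iz_i\big(\langle\mathbf u,\mathbf z\rangle/n\big)^d.$$

For uniform $\mathbf z$, this variable has second moment $v$ and mean $\mu=\mathbf E(S_n/n)^{d+1}$. The Cauchy–Schwarz inequality gives

$$0\le\mu\le\sqrt{v/n}.\tag{5}$$

Throughout we use the margin of Venkatesh and Baldi, $\mathcal B=mn^d\mu$. It vanishes when $d$ is even. For $A\subseteq[m]$ define the noise terms

$$D_A(i,\mathbf u)=\sum_{\nu\in A}\big(\mu-y_{i,\mathbf u}(\mathbf u^\nu)\big),\qquad D^{i,\alpha}=D_{[m]\setminus\{\alpha\}}(i,\mathbf u^\alpha).$$

By (3),

$$\mathbf u^\alpha\text{ is stable}\iff\max_iD^{i,\alpha}<1-\mu.\tag{6}$$

Some constants are needed when $d/n\to\kappa\in(0,\infty)$. Let $I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$, and set

$$\psi=\min_{0<x\le1}\{I(x)-2\kappa\log x\},\qquad\gamma=\log2-\psi.$$

The function minimized is strictly convex. Its minimizer $x_\kappa\in(0,1)$ solves $x\operatorname{artanh}x=2\kappa$, and both $\psi$ and $\gamma$ are positive. For $d$ of constant parity put

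$$\theta=\begin{cases}1&d\text{ even},\\ e^{-2\kappa}&d\text{ odd},\end{cases}\qquad k=\lceil1/\theta\rceil,\qquad\Lambda=\max_{j=0,\dots,k-1}\frac{\psi-j\gamma}{(1-j\theta)^2}.\tag{7}$$

For odd $d$, call $\kappa$ *resonant* if $\theta^{h_1}+\dots+\theta^{h_k}=1$ for some positive integers $h_1,\dots,h_k$. Resonance makes $e^{-2\kappa}$ algebraic, so the resonant values are countable and none is rational.

For nonresonant $\kappa$, let $s$ be the largest value of $\sum_r(h_r-1)$ over $k$-tuples of positive integers with $\sum_r\theta^{h_r}>1$. This set of tuples is nonempty and finite, because $(k-1)\theta<1<k\theta$.

THEOREM 3.1. *Consider the outer-product algorithm of degree $d=d(n)\ge1$ with margin $mn^d\mu$, where $d/n\to\kappa\in[0,\infty)$. In parts 3 and 4 assume that $d$ has constant parity.*

1. *The weak capacity is*
$$C_n^w=\frac1{2\tilde v\log n}.$$

2. *If $\kappa=0$, the capacity is*
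$$C_n=\frac1{2v\log(n/v)}.$$

3. *If $\kappa>0$ and $\psi<k\gamma$, the capacity is*
$$C_n=\frac1{2\Lambda nv}.$$

4. *Suppose that $\kappa>0$, that $\psi>k\gamma$, and that $d$ is even or $\kappa$ is nonresonant. There is a sequence $m_n^*$ such that, for every $m=m(n)$,*
$$\mathbf P\{\text{all memories are stable}\}=\exp\{-(m/m_n^*)^{k+1}\}+o(1).\tag{8}$$
*Here $m_n^*=2^{(n+1)/2}$ for even $d$, and $m_n^*=\Theta\big((2^{kn}/n^{s+1})^{1/(k+1)}\big)$ for odd $d$. In particular, no capacity exists.*

By passing to subsequences, part 1 covers every $d=O(n)$. The estimates of $v$ and $\tilde v$ in Lemma A.1 give two corollaries.

COROLLARY 3.2. *If $d=o(\sqrt n)$, then*

$$C_n\sim\frac{n^d}{2\lambda_d\log(n^{d+1}/\lambda_d)},\qquad C_n^w\sim\frac{n^d}{2\lambda_d\log n}.$$

*For fixed $d$ the bounds* (4) *are thus exact. They exceed* (1) *by the factors $(2d+1)/(d+1)$ and $d+1$.*

COROLLARY 3.3. *If $d=o(n)$, then $\log C_n\sim\log C_n^w\sim d\log(n/d)$. If $d/n\to\kappa\in(0,\infty)$, then*

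$$C_n^w\sim\frac1{2(1-x_\kappa^2)\,v\log n}=e^{\psi n+o(n)}.$$

*Remarks.* A Gaussian approximation with a union bound would predict $1/(2v\log n)$ for the weak capacity and $1/(2v\log(n/v))$ for the capacity. The first prediction fails for every $\kappa>0$. The second fails when $\Lambda>\psi$, and it fails by an exponential factor in part 4.

The following numerical values are for orientation only. For even $d$, part 3 applies up to $\kappa\approx0.156$ and part 4 beyond. For odd $d$, part 3 applies up to $\kappa\approx0.271$, with $\Lambda>\psi$ from $\kappa\approx0.168$ on. It applies again in a short interval from $\frac12\log2$ to about $0.354$, where a sharp capacity reappears.

For odd $d$ and $\kappa=1$ we have $k=8$ and $s=0$, while Lemma A.1 gives $\gamma\le e^{-4}$. Part 4 then applies for both parities and yields the example of Section 1.1.

### 3.2. *Outline of the Proof*

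As in Newman (1988) and Venkatesh and Baldi (1991), we truncate the terms of the noise. The small terms obey a Gaussian tail bound, which gives the lower capacities.

For the upper capacities we set aside a small fraction of the memories as test points. Given these, the noise from the remaining memories is a sum of independent random vectors. Lemma A.6 replaces its maximum by a Gaussian maximum, which can be bounded using covariances alone.

For $d=o(n)$, w.h.p. there are no large terms. For $d\sim\kappa n$ they arise from nearly equal or opposite memories. Each contributes at most about $\theta$ to the noise, and about $e^{(\psi-j\gamma)n}$ memories receive $j$ of them. The small terms must then supply the remaining $1-j\theta$, which explains $\Lambda$. Finally, $k$ large terms can cancel the signal unaided, and this leads to (8).

## 4. THE WEAK CAPACITY

We first set up the truncation used in all parts of the proof. Put

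$$L=\log(n/v),\qquad b=L^{-2}.$$

By Lemma A.1, $2\log n\le L\le(d+1)\log n$. Call $\mathbf u$ and $\mathbf z$ *neighbours* if $|\langle\mathbf u,\mathbf z\rangle/n|^d>b$. Let $p$ be the probability that a uniform state is a neighbour of a given one.

LEMMA 4.1. *If $\kappa=0$, then $L=o(n)$ and $p=O(e^{-KL})$ for every fixed $K$. If $\kappa>0$, then $L\sim\psi n$ and $p=2^{-n+o(n)}$. In both cases $L^Kp/v\to0$ for every fixed $K$.*

*Proof.* The estimates of $L$ follow from Lemma A.1.

Let $\kappa=0$. Hoeffding's inequality gives $p\le2\exp(-nb^{2/d}/2)$, so it suffices to show that $nb^{2/d}/L\to\infty$. If $d\le\log^2n$, then $L\le2\log^3n$ and $nb^{2/d}\ge n/L^4$. If $d>\log^2n$, then $b^{2/d}=e^{-4(\log L)/d}\to1$, while $L=o(n)$.

Let $\kappa>0$. A neighbour of $\mathbf u$ is at some Hamming distance $h\le n/2$ from $\mathbf u$ or $-\mathbf u$, with $e^{-2hd/n}>b$. Hence $h=O(\log n)$ and $p=2^{-n+o(n)}$.

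The last assertion follows, using $\psi<\log2$ when $\kappa>0$. ∎

Let $\hat y_{i,\mathbf u}(\mathbf z)$ be zero if $\mathbf z$ is a neighbour of $\mathbf u$, and $y_{i,\mathbf u}(\mathbf z)$ otherwise. Its mean $\hat\mu$ satisfies $|\hat\mu-\mu|\le p$. Define $\hat D_A$ and $\hat D^{i,\alpha}$ by using $\hat y,\hat\mu$ in place of $y,\mu$. Then

$$D_A(i,\mathbf u)=\hat D_A(i,\mathbf u)-\sum_{\substack{\nu\in A\\ \mathbf u^\nu\text{ a neighbour of }\mathbf u}}y_{i,\mathbf u}(\mathbf u^\nu)+O(mp).\tag{9}$$

The terms of $\hat D_A$ are bounded by $2b$ and have variance at most $v$. If $\mathbf u$ is independent of the memories indexed by $A$, Bernstein's inequality (Lemma A.3) gives

$$\mathbf P\{\pm\hat D_A(i,\mathbf u)\ge t\}\le\exp\Big(-\frac{t^2}{2|A|v+3b}\Big),\qquad0<t\le2.\tag{10}$$

By (5) and Lemma 4.1, both $\mu^2$ and $p$ are $o(v)$. Hence, uniformly in $i,i',\mathbf u,\mathbf u'$,

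$$\operatorname{Var}(\hat y_{i,\mathbf u}-\hat y_{i',\mathbf u'})=\mathbf E(y_{i,\mathbf u}-y_{i',\mathbf u'})^2+o(v)=2v-2\,\mathbf E\,y_{i,\mathbf u}y_{i',\mathbf u'}+o(v).\tag{11}$$

For $i\ne i'$, the difference $y_{i,\mathbf u}-y_{i',\mathbf u}$ vanishes unless $u_iz_i=-u_{i'}z_{i'}$. In that case these two coordinates cancel in $\langle\mathbf u,\mathbf z\rangle$. Therefore

$$\mathbf E(y_{i,\mathbf u}-y_{i',\mathbf u})^2=2\tilde v.\tag{12}$$

*Proof of Theorem* 3.1, *part* 1. Condition on $\mathbf u^1$. Put $M=m-1$ and $t=\max\{1,\sqrt{Mv\log n}\}$. We claim that

$$t^{-1}\Big(\max_iD^{i,1}-\sqrt{2M\tilde v\log n}\Big)\to0\quad\text{in probability}.\tag{13}$$

We use Lemma A.6 with $N=n$ and $\sigma=t/\sqrt{\log n}$. It requires the summands to be bounded by some $B$ with $B\log n=o(t)$.

If $t>L^2$, apply it to $(D^{i,1})_i$ with $B=2$.

If $t\le L^2$, then $Mp\le L^4p/v\to0$. So w.h.p. no other memory is a neighbour of $\mathbf u^1$, and (9) gives $D^{i,1}=\hat D^{i,1}+o(1)$ for all $i$. Apply the lemma to $(\hat D^{i,1})_i$ with $B=2b$.

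Lemma A.1 gives $\tilde v=\Theta(v)$. By (11) and (12), the Gaussian vector $G$ of Lemma A.6 therefore satisfies $\mathbf E(G_i-G_{i'})^2=(2+o(1))M\tilde v$ in either case. Comparing in both directions with independent normals (Lemma A.4), we get $\mathbf E\max_iG_i=(1+o(1))\sqrt{2M\tilde v\log n}$. This proves (13).

The centring in (13) equals $\sqrt{M/C_n^w}$, and $t=O(\max\{1,\sqrt{M/C_n^w}\})$. Since $\mu\to0$ and $C_n^w\to\infty$, both assertions follow from (6). ∎

In particular, w.h.p. some memory is unstable if $m>2C_n^w$. The sequences $C_n$ of parts 2 and 3 are eventually smaller than $C_n^w$, and in part 4 we shall have $m_n^*=o(C_n^w)$. For the rest of the proof we may thus assume $m\le2C_n^w$. Then

$$mv\to0,\qquad mp\to0,\qquad nm\le e^L\ \text{ for large }n.\tag{14}$$

## 5. INTERACTIONS OF SUBLINEAR DEGREE

*Proof of Theorem* 3.1, *part* 2. Here $C_n=1/(2vL)$. By Lemma 4.1 and (14), $m^2p\to0$. So w.h.p. no two memories are neighbours, and

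$$D^{i,\alpha}=\hat D^{i,\alpha}+o(1)\quad\text{uniformly in }i,\alpha.\tag{15}$$

Fix $0<\delta<1$.

*Lower capacity.* Let $m\le(1-\delta)C_n$. By (6), (10), (14) and (15), the probability that some memory is unstable is at most

$$o(1)+e^L\exp\Big(-\frac{(1-o(1))L}{1-\delta}\Big)\to0.$$

*Upper capacity.* Let $m\ge(1+\delta)C_n$. Take the test set $A=[a]$, where $a=\lfloor C_n/L\rfloor$. Since $L\le2\log(1/v)$, we have $\log a\sim\log(1/v)$.

The test memories barely disturb one another. Indeed $2av\le L^{-2}$, so for fixed $0<\eta<1$, (10) gives

$$\mathbf P\Big\{\max_{i,\ \alpha\in A}|\hat D_{A\setminus\{\alpha\}}(i,\mathbf u^\alpha)|\ge\eta\Big\}\le2e^{L-\eta^2L^2/4}\to0.\tag{16}$$

By Hoeffding's inequality, w.h.p. $|\langle\mathbf u^\alpha,\mathbf u^{\alpha'}\rangle|\le\sqrt{6nL}=o(n)$ for all distinct $\alpha,\alpha'\in A$. Condition on any test memories with this property. Their mutual distances are then $(\frac12+o(1))n$.

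Let $A^c=[m]\setminus A$ and $M=|A^c|$, so that $2MvL\ge1+\delta-o(1)$. Apply Lemma A.6 to

$$T_{i,\alpha}=\hat D_{A^c}(i,\mathbf u^\alpha),\qquad i\in[n],\ \alpha\in A,$$

with $N=na$, $\sigma^2=Mv$ and $B=2b$. This is allowed because $\log N\le L$ and $B\sqrt L/\sigma=O(bL)\to0$. Let $G$ be the corresponding Gaussian vector. We claim that

$$\mathbf E\max G_{i,\alpha}\ge(1-o(1))\sqrt{2MvL}.\tag{17}$$

We may assume that $d\to\infty$ or that $d$ is constant.

Suppose $d\to\infty$. Then $\log n=o(d\log(n/d))$, so $\log a\sim L$. By (11) and Lemma A.2(a), $\mathbf E(G_{1,\alpha}-G_{1,\alpha'})^2\ge(2-o(1))Mv$ for $\alpha\ne\alpha'$. Lemma A.4, applied to these $a$ coordinates, gives (17).

Suppose $d$ is constant. Then $\log a\sim d\log n$ and $L\sim(d+1)\log n$. For even $d$, different memories receive correlated noise at the same neuron. We therefore compare with a two-level process of the kind in Derrida's (1985) generalized random energy model:

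$$H_{i,\alpha}=\frac{g_i+\sqrt d\,g_{i,\alpha}}{\sqrt{d+1}},$$

where the $g$'s are independent standard normals. Its increments have variance $2$ between different neurons, and $2d/(d+1)$ at the same neuron. By (11) and Lemma A.2(b), the increment variances of $G$ are at least $(1-o(1))Mv$ times these. Choosing first the largest $g_i$, and then the largest $g_{i,\alpha}$ for that $i$, we obtain

$$\mathbf E\max H_{i,\alpha}\ge(1-o(1))\frac{\sqrt{2\log n}+\sqrt d\sqrt{2d\log n}}{\sqrt{d+1}}=(1-o(1))\sqrt{2L}.$$

Lemma A.4 again gives (17).

Choose $\eta$ with $1+3\eta<\sqrt{1+\delta}$. By (17) and Lemma A.6, w.h.p. some $T_{i,\alpha}$ exceeds $1+3\eta$. By (15) and (16), w.h.p. the corresponding $D^{i,\alpha}$ exceeds $1$. That memory is unstable. ∎

## 6. INTERACTIONS OF LINEAR DEGREE

Let $\kappa>0$ and let $d$ have constant parity. From (14) and Lemmas 4.1 and A.1,

$$m\le e^{\psi n+o(n)},\qquad mp\le e^{-\gamma n+o(n)},\qquad b=\Theta(n^{-2}).\tag{18}$$

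If $d$ is odd, then

$$-y_{i,\mathbf u}(\mathbf z)=(1-2h/n)^d\le e^{-2hd/n},\qquad h=|\{l:u_lz_l=u_iz_i\}|\ge1.\tag{19}$$

Thus $-y_{i,\mathbf u}(\mathbf z)\le\theta+o(1)$ uniformly, for either parity.

### 6.1. *Sharp Thresholds*

Part 3 of the theorem consists of the next two lemmas. Fix $0<\delta<1$.

LEMMA 6.1. *If $\psi<k\gamma$, then $1/(2\Lambda nv)$ is a lower capacity.*

*Proof.* Let $2mv\le(1-\delta)/(\Lambda n)$. The probability that some memory has at least $k$ neighbours among the others is at most $m(mp)^k\le e^{(\psi-k\gamma)n+o(n)}\to0$.

Suppose the neighbours of $\mathbf u^\alpha$ among the other memories are indexed by $J$, with $|J|=j<k$. If $D^{i,\alpha}\ge1-\mu$, then (9) gives

$$\hat D_{[m]\setminus(J\cup\{\alpha\})}(i,\mathbf u^\alpha)\ge1-j\theta-o(1).$$

For fixed $J$, and given $\mathbf u^\alpha$, this event is independent of the memories indexed by $J$. Summing over $i,\alpha,J$ and using (10), the probability of a failure with exactly $j$ neighbours is at most

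$$nm(mp)^j\exp\Big(-\frac{(1-j\theta-o(1))^2}{2mv+3b}\Big)\le\exp\Big\{n\Big(\psi-j\gamma-\frac{\Lambda(1-j\theta)^2}{1-\delta}+o(1)\Big)\Big\}.$$

By (7), this tends to zero for each $j<k$. ∎

LEMMA 6.2. *The sequence $1/(2\Lambda nv)$ is an upper capacity.*

*Proof.* Let $2mv\ge(1+\delta)/(\Lambda n)$. With (18), this gives $m=e^{\psi n+o(n)}$. Let $j$ attain the maximum in (7), and put

$$\chi=\psi-j\gamma=\Lambda(1-j\theta)^2>0.$$

Choose $\eta\in(0,\frac12)$ so small that $t=1-j\theta+2\eta$ satisfies

$$(1+\eta)t^2\Lambda<(1+\delta)\chi,\qquad\eta t^2\Lambda<\gamma.\tag{20}$$

*Step 1: many memories receive $j$ large terms.* Greedy selection gives a set $\mathcal K\subset\mathbb B^n$ of size $2^{n-o(n)}$ whose mutual distances lie in $[\sqrt n,n-\sqrt n]$. Write $\mathbf u^*$ for $\mathbf u$ with its first component reversed. Take disjoint blocks $A_0,\dots,A_j\subset[m]$, each of size $a=\lfloor m/n\rfloor$, and let $A$ be their union.

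A *cluster* at $\mathbf u\in\mathcal K$ is a tuple $(\alpha_0,\dots,\alpha_j)\in A_0\times\dots\times A_j$ with $\mathbf u^{\alpha_0}=\mathbf u$ and $\mathbf u^{\alpha_l}=\mathbf u^*$ for $1\le l\le j$. The expected total number of clusters is

$$Q=|\mathcal K|(a2^{-n})^{j+1}=e^{\chi n+o(n)}.$$

A given $\mathbf u$ carries a cluster with probability $(1-(1-2^{-n})^a)^{j+1}\sim(a2^{-n})^{j+1}$. The events that two distinct states occur in a block are negatively correlated, since $(1-2\cdot2^{-n})^a\le(1-2^{-n})^{2a}$. The blocks are independent, so the number of states carrying a cluster has variance at most its mean. W.h.p. this number is at least $Q/2$.

Call a cluster *spoiled* if $D_{A\setminus\{\alpha_0,\dots,\alpha_j\}}(1,\mathbf u)<-\eta$. By independence and Chebyshev's inequality, the expected number of spoiled clusters is at most $Qmv/\eta^2=o(Q)$. Hence w.h.p. at least $Q/4$ states of $\mathcal K$ carry an unspoiled cluster.

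If $j\ge1$, then $d$ is odd and $-y_{1,\mathbf u}(\mathbf u^*)=(1-2/n)^d\to\theta$. So every unspoiled cluster satisfies

$$D_{A\setminus\{\alpha_0\}}(1,\mathbf u)\ge j\theta-\eta-o(1).\tag{21}$$

*Step 2: the small terms supply the rest.* Let $A^c=[m]\setminus A$ and $M=|A^c|\sim m$. Put

$$r=\frac{t^2}{2Mv},\qquad N=\lceil e^{(1+\eta)r}\rceil.$$

Then $r\to\infty$ by (14), and $r\le(1+o(1))t^2\Lambda n/(1+\delta)$. By (20), $N\le Q/4$ for large $n$. Condition on the memories indexed by $A$, and select $N$ states carrying unspoiled clusters.

Apply Lemma A.6 to the variables $\hat D_{A^c}(1,\mathbf u)$ at the selected states, with $\sigma^2=Mv$ and $B=2b$. Here $B\sqrt{\log N}/\sigma=O(br)\to0$. By (11) and Lemma A.2(a), the increments have variance at least $(2-o(1))Mv$. By Lemma A.4, the expected Gaussian maximum is at least

$$(1-o(1))\sqrt{2Mv\log N}=t\sqrt{1+\eta}-o(1).$$

Thus w.h.p. some selected state satisfies

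$$\hat D_{A^c}(1,\mathbf u)\ge t.\tag{22}$$

*Step 3: no large term rescues this state.* Suppose a selected $\mathbf u$ satisfies (22) and has a neighbour $\mathbf u^\nu$ with $\nu\in A^c$. Then $\hat D_{A^c\setminus\{\nu\}}(1,\mathbf u)\ge t-\hat\mu$, an event independent of $\mathbf u^\nu$. By (10), (18) and (20), the probability that such a pair $(\mathbf u,\nu)$ exists is at most

$$NMp\,e^{-(1-o(1))r}\le e^{\eta r-\gamma n+o(n)}\to0.$$

So w.h.p. the state in (22) has no such neighbour, and (9) gives $D_{A^c}(1,\mathbf u)\ge t-o(1)$. Adding (21) yields $D^{1,\alpha_0}\ge1+\eta-o(1)$. Hence $\mathbf u^{\alpha_0}$ is unstable. ∎

### 6.2. *Coarse Thresholds*

Assume the hypotheses of part 4. Call a set $F$ of $k+1$ indices *fatal* if, for some $i\in[n]$ and $\alpha\in F$,

$$-\sum_{\nu\in F\setminus\{\alpha\}}y_{i,\mathbf u^\alpha}(\mathbf u^\nu)\ge1.$$

Such a pair $(i,\alpha)$ is a *witness*. Let $\pi_n$ be the probability that a given $(k+1)$-set is fatal.

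LEMMA 6.3. *There is $\eta\in(0,1)$ with the following property for large $n$. Let $l\le k$, and suppose that $\Sigma=-\sum_{r=1}^ly_{i,\mathbf u}(\mathbf z^r)$ exceeds $1-\eta$. Then $l=k$ and every $\mathbf z^r$ is a neighbour of $\mathbf u$. Further, $\mathbf z^1=-\mathbf u$ if $d$ is even, and $\Sigma\ge1+\eta$ if $d$ is odd.*

*Moreover, $\pi_n=2^{-n}$ for even $d$, and $\pi_n=\Theta(n^{s+1}2^{-kn})$ for odd $d$.*

*Proof.* Let $d$ be even, so that $k=1$. We have $y_{i,\mathbf u}(\pm\mathbf u)=\pm1$. At every other state, $|y_{i,\mathbf u}|\le(1-2/n)^d\to e^{-2\kappa}<1$. All the assertions follow.

Let $d$ be odd, and let $h_r$ be the integer in (19) belonging to $\mathbf z^r$. Fix $H$ with $(k-1)\theta+\theta^H<1$. If $l<k$, or if some $h_r\ge H$, then $\Sigma\le(k-1)\theta+\theta^H+o(1)$. Otherwise every $\mathbf z^r$ is a neighbour of $\mathbf u$, and $\Sigma=\sum_r\theta^{h_r}+o(1)$. The last sum takes finitely many values, and by nonresonance none equals $1$. This gives $\eta$.

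For uniform $\mathbf z$, the integer in (19) equals $h$ with probability $\binom{n-1}{h-1}2^{1-n}$. So a given pair $(i,\alpha)$ is a witness with probability

$$\sum_{\theta^{h_1}+\dots+\theta^{h_k}>1}\ \prod_{r=1}^k\binom{n-1}{h_r-1}2^{1-n}=\Theta(n^s2^{-kn}).$$

There are $(k+1)n$ pairs, so the expected number of witnesses is $\Theta(n^{s+1}2^{-kn})$.

A fatal set has at most $(k+1)H$ witnesses. To see this, fix $\alpha$ and another member $\nu$. The coordinates split into those where $\mathbf u^\alpha$ and $\mathbf u^\nu$ agree and those where they differ. The index $i$ must lie in a part of size less than $H$, and for large $n$ there is at most one such part. Hence $\pi_n$ has the same order as the expected number of witnesses. ∎

*Proof of Theorem* 3.1, *part* 4. Define

$$m_n^*=\big((k+1)!/\pi_n\big)^{1/(k+1)}=2^{kn/(k+1)+o(n)}.$$

By Lemma 6.3 this has the stated form. The hypothesis $\psi>k\gamma$ is equivalent to $\psi>\frac k{k+1}\log2$. Therefore

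$$m_n^*v\le e^{-\Omega(n)},\qquad(m_n^*)^rp^{r-1}\to0\quad\text{for each fixed }r\ge k+2.\tag{23}$$

We may assume that $m/m_n^*\to c\in[0,\infty]$.

Suppose first that $c<\infty$. By (23), w.h.p. every memory has at most $k$ neighbours among the others. By (10), (18) and (23), each event $|\hat D^{i,\alpha}|\ge\eta/3$ has probability $e^{-\Omega(n^2)}$, so w.h.p. none occurs. When both properties hold, (9) and Lemma 6.3 give two conclusions.

(i) If there is no fatal set, then every $D^{i,\alpha}\le1-\eta/2$, and all the memories are stable.

(ii) If $d$ is odd and there is a fatal set, then its witness has $D^{i,\alpha}\ge1+\eta/2$. Indeed, the other $k$ members of the set are all the neighbours of $\mathbf u^\alpha$.

If $d$ is even, a fatal set is a pair of opposite memories. These cannot both be stable, whatever the other memories are, because $\phi_i(-\mathbf u)=\phi_i(\mathbf u)$. For either parity, then, the probability in (8) is within $o(1)$ of the probability that no fatal set exists.

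Apply Lemma A.5 to the indicators that the $(k+1)$-sets are fatal, with $\Gamma_F$ the family of sets meeting $F$. Their total mean is $\binom m{k+1}\pi_n\to c^{k+1}$. The first error term is $O(m^{2k+1}\pi_n^2)=O(1/m_n^*)$.

For the second error term, two distinct intersecting fatal sets have a union of some size $r\in[k+2,2k+1]$. By Lemma 6.3 this union is connected under the neighbour relation. Summing over spanning trees, a given $r$-set is connected with probability $O(p^{r-1})$. The second error term is thus $O(\sum_rm^rp^{r-1})$, which tends to zero by (23). This proves (8) for $c<\infty$.

Now let $c=\infty$. Fix $K$, and consider only the first $\lceil Km_n^*\rceil$ memories. They contain a fatal set with probability $1-e^{-K^{k+1}}-o(1)$. For even $d$ this already makes some memory unstable in the full network.

For odd $d$, (ii) shows that, up to a further probability $o(1)$, there is a pair $(i,\alpha)$ whose noise from these memories is at least $1+\eta/2$. Choose the pair as a function of these memories alone. The remaining memories add a term of conditional mean zero and conditional variance at most $mv\to0$. So w.h.p. $\mathbf u^\alpha$ is unstable in the full network. Letting $K\to\infty$ completes the proof of (8).

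Finally, the limit in (8) lies strictly between $0$ and $1$ both for $m\sim m_n^*$ and for $m\sim2m_n^*$. This is incompatible with Definition 1.2. ∎

### 6.3. *Larger Degrees*

The same estimates give the following result beyond the range of the theorem.

PROPOSITION 6.4. *Let $d/n\to\infty$. For even $d$, all the memories are stable with probability $\exp(-m^2/2^{n+1})+o(1)$. For odd $d$, the sequence $2^{(1-\varepsilon)n}$ is a lower capacity for every fixed $\varepsilon\in(0,1)$.*

*Proof.* Lemma A.1(b) gives $v=2^{-n+o(n)}$. Hence $b=\Theta(n^{-2})$, and $p=2^{-n+o(n)}$ as in Lemma 4.1.

For even $d$, Lemma 6.3 and (23) remain valid with $k=1$. The proof of part 4 applies, since its even case uses (14) only when $m=O(m_n^*)$, where (14) holds.

For odd $d$, let $m\le2^{(1-\varepsilon)n}$ and fix an integer $K>1/\varepsilon$. Then $m(mp)^K\to0$, so w.h.p. each memory has fewer than $K$ neighbours among the others. By (19), each neighbour adds at most $e^{-2d/n}=o(1)$ to the noise. By (10), w.h.p. every $\hat D^{i,\alpha}$ is below $\frac12$. The result follows from (9) and (6). ∎

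## 7. ATTRACTORS

For sublinear degrees the stored memories also correct errors. The next result extends the one-step bound of Venkatesh and Baldi to growing $d$, with the exact static capacity in place of (1).

THEOREM 7.1. *Let $d=o(n)$, and fix $0\le\rho<\frac12$ and $0<\delta<1$. For each $\alpha$, let $\mathbf u[\alpha]$ be within Hamming distance $\rho n$ of $\mathbf u^\alpha$, with $(\mathbf u^\alpha,\mathbf u[\alpha])$ independent of the other memories. If $m\le(1-\delta)(1-2\rho)^{2d}C_n$, then w.h.p. one synchronous step maps every $\mathbf u[\alpha]$ to $\mathbf u^\alpha$.*

*Proof.* Put $\tau=(1-2\rho)^d$, $\mathbf u=\mathbf u[\alpha]$ and $D=D_{[m]\setminus\{\alpha\}}(i,\mathbf u)$. Then

$$n^{-d}\big(u_i\phi_i(\mathbf u)-\mathcal B\big)=u_iu_i^\alpha\big(\langle\mathbf u,\mathbf u^\alpha\rangle/n\big)^d-\mu-D.$$

So neuron $i$ is updated correctly if $|D|<\tau-\mu$. By (5) and Lemma A.1(b), $\mu=o(\tau)$.

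Truncate at $\tau b$ instead of $b$. The exponent in the proof of Lemma 4.1 is multiplied by $(1-2\rho)^2$, so still $p=O(e^{-KL})$ for every $K$. Since $\log(1/\tau)=O(d)=o(L)$, we have $m^2p\to0$ and $mp=o(\tau)$. By (9) and Bernstein's inequality, the probability of any incorrect update is at most

$$o(1)+2nm\exp\Big(-\frac{(1-o(1))\tau^2}{2mv+3\tau^2b}\Big)\le o(1)+2\exp\Big(L-\frac{(1-o(1))L}{1-\delta}\Big)\to0.\qquad∎$$

## 8. CONCLUSIONS

The weak capacity of the outer-product algorithm has been determined for all $d=O(n)$, and its capacity for all $d=o(n)$. For $d\sim\kappa n$ we have found either the capacity or the limit law that replaces it, outside a countable set of $\kappa$.

Theorem 3.1 does not settle simultaneous stability when $\psi=k\gamma$, or at resonant $\kappa$ with $\psi>k\gamma$. The zero-diagonal algorithm of growing degree and attraction at linear degree are not treated here.

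## APPENDIX A: MOMENTS AND MAXIMA

Lemmas A.1 and A.2 estimate the variances and covariances of the noise. Lemmas A.3 to A.5 are standard and are quoted. Lemma A.6 compares the maximum of a sum of random vectors with a Gaussian maximum.

LEMMA A.1.

(a) *For integers $r,t\ge1$, $\mathbf ES_r^{2t}\le(2t-1)r\,\mathbf ES_r^{2t-2}$.*

(b) *For all $d\ge1$,*
$$n^{-d}\le v\le\min\{1/n,(d/n)^d\},\qquad2^{1-n}\le v\le2^{1-n}(1+e^{-4d/n})^n.$$

(c) *If $d=o(n)$, then $\log(1/v)\sim d\log(n/d)$ and $\tilde v\sim v$. If $d=o(\sqrt n)$, then $v\sim\lambda_dn^{-d}$.*

(d) *If $d/n\to\kappa\in(0,\infty)$, then $v=e^{-\psi n+o(n)}$ and $\tilde v/v\to1-x_\kappa^2$.*

*Proof.* (a) By symmetry among the summands,

$$\mathbf ES_r^{2t}=\frac r2\,\mathbf E\big[(S_{r-1}+1)^{2t-1}-(S_{r-1}-1)^{2t-1}\big]=(2t-1)r\,\mathbf E\,\frac12\int_{-1}^1(S_{r-1}+x)^{2t-2}dx.$$

The integrand is convex, so its average is at most the average of its two endpoint values.

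(b) Put $R=S_n/n$. Jensen's inequality and $|R|\le1$ give $n^{-d}\le v\le1/n$. Iterating (a) gives $v\le\lambda_dn^{-d}$, and $\lambda_d=1\cdot3\cdots(2d-1)\le d^d$. For the second pair of bounds use (2). The terms $h=0,n$ give the lower bound. Symmetry and $1-2h/n\le e^{-2h/n}$ give the upper bound.

(c) In the expansion of $\mathbf ES_n^{2d}$, keep only the terms in which $d$ distinct indices each occur twice. This gives

$$\lambda_d\,n(n-1)\cdots(n-d+1)\le n^{2d}v\le\lambda_dn^d.$$

Both estimates of $v$ follow, using $(d/e)^d\le\lambda_d\le d^d$. Next, sum (12) over $i\ne i'$. For signs $\xi_i$ we have $\sum_{i,i'}(\xi_i-\xi_{i'})^2=2n^2-2(\sum_i\xi_i)^2$, so

$$\tilde v=\frac n{n-1}\,\mathbf E\big[(1-R^2)R^{2d}\big].\tag{24}$$

By (a), $\mathbf ER^{2d+2}\le(2d+1)v/n=o(v)$. Hence $\tilde v\sim v$.

(d) By Stirling's formula, $\mathbf P\{|R|=x\}=e^{-nI(x)+O(\log n)}$ uniformly over the at most $n+1$ attainable values. Hence $v=\sum_xx^{2d}\,\mathbf P\{|R|=x\}=e^{-\psi n+o(n)}$. The minimizer $x_\kappa$ is unique, so values outside any fixed interval about it contribute an exponentially small fraction of this sum. Now use (24). ∎

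LEMMA A.2. *Let $\mathbf u$ and $\mathbf u'$ be at Hamming distance $h$.*

(a) *If $0<h<n$, then*
$$|\mathbf E\,y_{i,\mathbf u}y_{i,\mathbf u'}|\le\frac{2nv}{d\min\{h,n-h\}}.$$

(b) *Let $d$ be fixed. For $i\ne i'$, $\mathbf E\,y_{i,\mathbf u}y_{i',\mathbf u'}=o(v)$ uniformly in $\mathbf u,\mathbf u'$. If $h/n\to\frac12$, then $|\mathbf E\,y_{i,\mathbf u}y_{i,\mathbf u'}|\le\big(\frac1{d+1}+o(1)\big)v$.*

*Proof.* (a) Write $\langle\mathbf u,\mathbf z\rangle=U+V$ and $\langle\mathbf u',\mathbf z\rangle=U-V$, where $U$ and $V$ are independent sums of $n-h$ and $h$ signs. Then

$$n^{2d}|y_{i,\mathbf u}y_{i,\mathbf u'}|=|U^2-V^2|^d\le U^{2d}+V^{2d}.$$

All terms in the binomial expansion of $\mathbf E(U+V)^{2d}$ are nonnegative. By Lemma A.1(a),

$$n^{2d}v\ge\binom{2d}2h\,\mathbf EU^{2d-2}\ge\frac{dh}{n-h}\,\mathbf EU^{2d}.$$

The same bound holds for $V$, with $h$ and $n-h$ interchanged. Together they give (a).

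(b) Here $v\sim\lambda_dn^{-d}$. For $i\ne i'$, consider $\mathbf E[z_iz_{i'}\langle\mathbf u,\mathbf z\rangle^d\langle\mathbf u',\mathbf z\rangle^d]$. Deleting the $i$th term from both inner products changes it by $O(n^{d-1/2})$, by Hölder's inequality and Lemma A.1(a). After the deletion the expectation is zero, since $z_i$ is independent of the other factors. This proves the first claim.

If $h/n\to\frac12$, then $n^{-1/2}(\langle\mathbf u,\mathbf z\rangle,\langle\mathbf u',\mathbf z\rangle)$ converges in distribution to a pair of independent standard normals. Moments of every order are bounded, so they converge too. Hence $|\mathbf E\,y_{i,\mathbf u}y_{i,\mathbf u'}|/v$ tends to $0$ for odd $d$, and to $\lambda_{d/2}^2/\lambda_d$ for even $d$. In the latter case

$$\lambda_d/\lambda_{d/2}=(d+1)(d+3)\cdots(2d-1)\ge(d+1)\lambda_{d/2},$$

on comparing the factors after the first with $3,5,\dots,d-1$. ∎

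For the next two lemmas see Boucheron *et al.* (2013) and Adler and Taylor (2007).

LEMMA A.3 (Hoeffding, Bernstein). *For $t>0$, $\mathbf P\{|S_n|\ge t\}\le2e^{-t^2/(2n)}$. If $T$ is a sum of independent centred variables, each bounded in absolute value by $B$, and $\operatorname{Var}T\le\sigma^2$, then*

$$\mathbf P\{T\ge t\}\le\exp\Big(-\frac{t^2}{2\sigma^2+2Bt/3}\Big).$$

LEMMA A.4. *Let $G$ and $H$ be centred Gaussian vectors in $\mathbb R^N$.*

(a) (Sudakov–Fernique) *If $\mathbf E(G_j-G_l)^2\ge\mathbf E(H_j-H_l)^2$ for all $j,l$, then $\mathbf E\max_jG_j\ge\mathbf E\max_jH_j$.*

(b) $\operatorname{Var}\max_jG_j\le\max_j\operatorname{Var}G_j$.

(c) *The expected maximum of $N$ independent standard normals is asymptotic to $\sqrt{2\log N}$.*

LEMMA A.5 (Arratia *et al.*, 1989). *Let $(X_F)$ be a finite family of indicators. Suppose that for each $F$ there is a set $\Gamma_F\ni F$ such that $X_F$ is independent of $(X_{F'})_{F'\notin\Gamma_F}$. Then*

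$$\Big|\mathbf P\Big\{\sum_FX_F=0\Big\}-e^{-\sum_F\mathbf EX_F}\Big|\le\sum_F\sum_{F'\in\Gamma_F}\mathbf EX_F\,\mathbf EX_{F'}+\sum_F\sum_{F'\in\Gamma_F\setminus\{F\}}\mathbf E(X_FX_{F'}).$$

The last lemma uses Lindeberg replacement with a smoothed maximum, the method of Chatterjee (2005) and Chernozhukov *et al.* (2013). We prove the form needed here. It holds along arbitrary sequences of distributions, so it may be applied conditionally, as in Sections 5 and 6.

LEMMA A.6. *For each $n$, let $T=W^1+\dots+W^M$ be a sum of i.i.d. centred random vectors in $\mathbb R^N$, with $|W_j^1|\le B$ and $\operatorname{Var}T_j\le\sigma^2$ for all $j$. Let $G$ be centred Gaussian with the covariance of $T$. If $N\to\infty$ and $B\sqrt{\log N}=o(\sigma)$, then*

$$\frac{\max_jT_j-\mathbf E\max_jG_j}{\sigma\sqrt{\log N}}\to0\quad\text{in probability}.$$

*Proof.* Rescale so that $\sigma^2\log N=1$. Then $\varepsilon=B\log N\to0$. Put $\beta=\varepsilon^{-1/4}\log N$, so that $\beta\ge1$ and $\beta B\le1$ for large $n$. Define

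$$\Phi(x)=\beta^{-1}\log\sum_je^{\beta x_j},\qquad q_j(x)=\frac{e^{\beta x_j}}{\sum_le^{\beta x_l}}.$$

Then $0\le\Phi(x)-\max_jx_j\le\varepsilon^{1/4}$. Let $g(t)=t^2/(1+t^2)$ and $f(x)=g(\Phi(x)-\mathbf E\max_jG_j)$. It suffices to show that $\mathbf Ef(T)\to0$.

Let $\|w\|_\infty\le2B$ and $0\le t\le1$. The first three derivatives of $t\mapsto\Phi(x+tw)$ are the mean, $\beta$ times the variance, and $\beta^2$ times the third central moment of $(w_j)$ under the weights $q_j(x+tw)$. These weights are at most $e^4q_j(x)$. The first three derivatives of $g$ are bounded, so for an absolute constant $K$,

$$\Big|\frac{\mathrm d^3}{\mathrm dt^3}f(x+tw)\Big|\le K\beta^2B\sum_jq_j(x)w_j^2.\tag{25}$$

Replace the summands of $T$, one at a time, by $(W'+W'')/\sqrt2$, where $W'$ and $W''$ are fresh independent copies of $W^1$. At each replacement, expand $f$ to second order about the sum $x$ of the other summands. The old and new summands are independent of $x$ and have the same mean and covariance, so these terms have equal expectations. By (25), the expected remainders are $O(\beta^2B\sigma^2/M)$. The $M$ replacements therefore change $\mathbf Ef$ by $O(\beta^2B\sigma^2)$.

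The result is a sum of $2M$ i.i.d. vectors bounded by $B/\sqrt2$, with the same covariance as $T$. Repeat the procedure with $n$ and $\beta$ fixed. The error bounds form a geometric series with ratio $1/\sqrt2$, and the sums converge in distribution to $G$ by the central limit theorem. Hence

$$|\mathbf Ef(T)-\mathbf Ef(G)|=O(\beta^2B\sigma^2)=O(\varepsilon^{1/2}).$$

Finally, Lemma A.4(b) gives $\mathbf Ef(G)\le2\sigma^2+2\varepsilon^{1/2}\to0$. ∎
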